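# Faster Exact Solution of Discrete Trust-region Subproblems with Total Variation Regularization for Any Number of Control Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integer programs that a trust-region algorithm solves when it is applied to a one-dimensional integer optimal control problem with a total variation penalty. For $N$ intervals, $m$ control values, and trust-region radius $\Delta$, the shortest path approach of Severitt and Manns takes $O(N\Delta m^2)$ operations.

For uniform grids and equidistant control values, we give a deterministic exact algorithm that takes $N\Delta^{0.997}\min\{m,\sqrt\Delta\}^{0.003}$ operations up to logarithmic factors. This is at most $N\Delta^{0.9985}$, however large $m$ is. The algorithm alternates between splitting the domain and splitting the levels of the control into residue classes, and it uses $(\min,+)$-convolution as a subroutine. With the textbook convolution algorithm, a simple randomized variant takes $O(N\Delta\log m)$ operations.

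We also obtain the run time $O(N^{1.997})$ on uniform grids for every fixed set of control values, equidistant or not. A converse reduction shows that the connection to $(\min,+)$-convolution is inherent.

## 1 Introduction

In an integer optimal control problem (IOCP), a dynamical system is steered by a control with finitely many integer values. A total variation penalty is a natural way to keep such a control from switching too often. Leyffer and Manns (2022) treat the penalized problems with a trust-region algorithm that solves an integer program (IP) in every iteration.

For one-dimensional domains, Severitt and Manns (2023) reformulate these IPs as shortest path problems on layered acyclic graphs. They obtain the run time $O(N\Delta m^2)$ and show that the IPs are NP-hard if either the grid or the set of control values is unrestricted. Marko and Wachsmuth (2023, 2025) develop a closely related dynamic program and extend it to vector-valued controls. The factor $m^2$ can be lowered to $m$ by evaluating the transitions between two layers with the standard two-sweep distance transform, see Felzenszwalb and Huttenlocher (2012). We therefore take $O(N\Delta m)$ as the bound to beat.

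Later work addresses two-dimensional domains (Manns and Severitt, 2024), relaxations and heuristics on general graphs (Yang, 2025; Yang et al., 2025), and practical accelerations of the trust-region algorithm (Baraldi et al., 2026). We are not aware of a better worst-case bound for the one-dimensional problem.

Alman and Vassilevska Williams (2026) recently showed that $(\min,+)$-convolution has an exponent below two. Inserting fast convolution into a bisection of the domain lowers the exponent of $\Delta$, but at the price of a factor $m^4$ even for consecutive control values, see §6.1. The main task of this work is to remove the dependence on $m$.

**Contribution.** We give an exact algorithm for equidistant control values whose run time is sublinear in $\Delta$ and bounded independently of $m$. This setting includes all test instances of Severitt and Manns (2023). The table compares the bounds on uniform grids, omitting constants and powers of $\log N$.

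| Regime | Layered graph | With distance transform | Theorem 4 |
|---|---|---|---|
| general | $N\Delta m^2$ | $N\Delta m$ | $N\Delta^{0.997}\min\{m,\sqrt\Delta\}^{0.003}$ |
| $m$ fixed, $\Delta=\Theta(N)$ | $N^2$ | $N^2$ | $N^{1.997}$ |
| $m,\Delta=\Theta(N)$ | $N^4$ | $N^3$ | $N^{1.9985}$ |
| $\Delta=\Theta(Nm)$ | $N^2m^3$ | $N^2m^2$ | $\min\{N^{1.997}m,\ N^{2.997}\log m\}$ |

The fractional exponents come from the convolution subroutine and improve whenever it does. The improvement with respect to $m$ needs no fast convolution.

Several ingredients have precursors. Decomposing the total variation into level sets is classical, see Hochbaum (2001) and Darbon and Sigelle (2006). Dividing a capacity recursively into almost equal parts appears in Jansen and Rohwedder (2019) and Axiotis and Tzamos (2019). Shifted grids go back to Hochbaum and Maass (1985). Our deterministic choice of cuts is inspired by the bridging sets of Zwick (2002) and uses weight doubling as in Clarkson (1995). The new element is the joint recursion on the domain and on residue classes of levels, which leaves only a few states at every cut.

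**Structure of the Remainder.** We state the problem and the main result in §2 and decompose steps by residue classes in §3. The algorithm and its randomized variant are analyzed in §4, and §5 makes it deterministic. General control values and lower bounds are the subject of §6. We conclude in §7.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $[p,q]=\{p,\dots,q\}$ for integers $p\le q$. The set $\mathbb N$ does not contain zero. Logarithms are binary, $\min\emptyset=\infty$, and $\infty\cdot0=0$. Run times count arithmetic operations and comparisons on real numbers and on integers whose length is logarithmic in the integer parameters of the instance.

## 2 IOCPs and Their Trust-region Subproblems

### 2.1 IP Formulation

The underlying IOCP minimizes $F(x)+\alpha\operatorname{TV}(x)$ over functions $x$ on an interval with values in a finite set $\Xi\subset\mathbb Z$. The trust-region algorithm linearizes $F$ at the current control, keeps the total variation exact, and bounds the $L^1$-norm of the step. For piecewise constant controls this gives

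$$
\begin{aligned}
\min_d\quad&\sum_{i=1}^Nc_id_i+\alpha\sum_{i=1}^{N-1}|x_{i+1}+d_{i+1}-x_i-d_i|\\
\text{s.t.}\quad&x_i+d_i\in\Xi\ \text{ for all }i\in[N],\qquad\sum_{i=1}^N\gamma_i|d_i|\le\Delta .
\end{aligned}\tag{TR-IP}
$$

**Assumption 1.** The data satisfy $c\in\mathbb R^N$, $\alpha\ge0$, $\Delta\in\mathbb N$, $\gamma\in\mathbb N^N$, and $x\in\Xi^N$, where $\Xi$ consists of $m\ge2$ integers $\xi_1<\dots<\xi_m$.

We put $\Gamma=\sum_i\gamma_i$. The grid is *uniform* if all $\gamma_i$ equal one, in which case $\Gamma=N$. The set $\Xi$ is *equidistant* if $\xi_{k+1}-\xi_k$ does not depend on $k$. It is then specified by $\xi_1$, $\xi_2$, and $m$.

### 2.2 $(\min,+)$-Convolution

The convolution of two finite arrays $f,f'$ over $\mathbb R\cup\{\infty\}$ is
$$(f\oplus f')(r)=\min_{i+i'=r}\big(f(i)+f'(i')\big).$$

**Definition 2.** An exponent $\tau\in(1,2]$ is *admissible* if a deterministic algorithm computes the convolution of two arrays of length at most $k$, with a minimizing index for every finite entry, in time $O(k^\tau)$.

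**Proposition 3.** The exponents $2$ and $1.997$ are admissible.

*Proof.* Enumeration gives $\tau=2$. For the second claim we replace infinite entries by a sufficiently large number and use two known results. Essayag and Zabokritskiy (2026) compute the $(\min,+)$-product of two real $h\times h$ matrices deterministically in time $O(h^{2.9931})$. Bremner et al. (2014) reduce a convolution of length $k$ to $O(\sqrt k)$ such products with $h=O(\sqrt k)$. Hence the values of a convolution can be computed in time $O(k^{1.9966})$.

To find minimizers, cut both arrays into pieces of length $b=\lceil k^{0.997}\rceil$ and convolve all pairs of pieces. This takes time $O(k^2b^{-0.0034})=O(k^{1.997})$. For every output index, record a pair that attains the minimum and search this pair in time $O(b)$. ∎

### 2.3 Main Result

**Theorem 4.** Let Assumption 1 hold, let $\Xi$ be equidistant, and let $\tau$ be admissible. Put $\mu=\min\{m,\sqrt\Delta\}$ and
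$$
\mathcal T=\begin{cases}\Gamma\,\Delta^{\tau-1}\mu^{2-\tau}&\text{if }\tau<2,\\ \Gamma\,\Delta\log(2\mu)&\text{if }\tau=2.\end{cases}
$$

(i) A deterministic algorithm solves (TR-IP) in time $O\big(\mathcal T\log^{15}(2\min\{\Gamma,\Delta\})\big)$.

(ii) A randomized algorithm runs in time $O(\mathcal T)$, always returns a feasible point, and returns an optimal one with probability at least $1/2$.

(iii) Both statements remain true if $\mathcal T$ is replaced by $\Gamma^{1+\tau}\log(\Gamma m)$.

The proof occupies §3–§5. For $\tau<2$ we have $\mathcal T\le\Gamma\Delta^{\tau/2}$ for every $m$. Keeping the best of $k$ runs in (ii) lowers the failure probability to $2^{-k}$. On uniform grids, the bound in (iii) is polynomial in $N$ and $\log m$, whereas the layered graph has pseudo-polynomial size.

## 3 Reformulation of (TR-IP) by Residue Classes of Levels

### 3.1 Normalization

After a shift and a division by the spacing $\delta=\xi_2-\xi_1$, we have $\Xi=[0,M]$ with $M=m-1$. The radius may be replaced by $\min\{\lfloor\Delta/\delta\rfloor,\Gamma M\}$, which does not increase $\mathcal T$. If the new radius is zero, we return $d=0$. We thus assume $1\le\Delta\le\Gamma M$.

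Next we divide the $i$-th interval into $\gamma_i$ cells and number all cells from $1$ to $\Gamma$. Each cell inherits the control value of its interval. The first cell of an interval inherits its cost coefficient, and the other cells get the coefficient zero. We add two positions $0$ and $n=\Gamma+1$ with control value and coefficient zero. In §3–§5, $x$ and $c$ denote these longer vectors.

A jump between the positions $i-1$ and $i$ receives the weight
$$
\alpha_i=\begin{cases}0&\text{if }i\in\{1,n\},\\ \infty&\text{if both cells belong to the same interval},\\ \alpha&\text{otherwise.}\end{cases}
$$
The infinite weights force steps of finite cost to be constant on the original intervals.

### 3.2 Splitting of Steps

A *class of depth* $j\ge0$ is a pair $\sigma=(j,a)$ with $a\in[0,3^j-1]$. We define
$$
\varphi_\sigma(t)=\Big\lfloor\frac{t+a}{3^j}\Big\rfloor,\qquad x^\sigma_i=\varphi_\sigma(x_i),\qquad M^\sigma=\varphi_\sigma(M).
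$$
For $t\ge0$, the value $\varphi_\sigma(t)$ counts the levels in $\{1,\dots,t\}$ that are congruent to $-a$ modulo $3^j$. The *root* is $o=(0,0)$. The *children* of $\sigma$ are $\sigma b=(j+1,a+b3^j)$ for $b\in\{0,1,2\}$. They satisfy
$$
\varphi_{\sigma b}(t)=\Big\lfloor\frac{\varphi_\sigma(t)+b}{3}\Big\rfloor,\qquad\sum_{b=0}^2\varphi_{\sigma b}(t)=\varphi_\sigma(t).\tag{1}
$$

A *window* is a set $[p,q]\subset[0,n]$ with $p<q$. The *cost* and the *consumption* of $d\in\mathbb Z^{[p,q]}$ are
$$
C^\sigma_{p,q}(d)=\sum_{i=p+1}^q\Big(c_id_i+\alpha_i|x_i^\sigma+d_i-x^\sigma_{i-1}-d_{i-1}|\Big),\qquad\|d\|_{p,q}=\sum_{i=p+1}^q|d_i|.
$$
We call $d$ a *$\sigma$-step* if its cost is finite and $0\le x_i^\sigma+d_i\le M^\sigma$ for all $i\in[p,q]$. Let
$$
V^\sigma_{p,q}(u,v,r)=\min\big\{C^\sigma_{p,q}(d)\ \big|\ d\text{ is a $\sigma$-step},\ d_p=u,\ d_q=v,\ \|d\|_{p,q}\le r\big\}.
$$
Solving (TR-IP) amounts to finding a minimizer for $V^o_{0,n}(0,0,\Delta)$.

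**Lemma 5.** Let $\sigma$ be a class and $[p,q]$ a window.

(i) Let $d$ be a $\sigma$-step and put $d^b_i=\lfloor(x_i^\sigma+d_i+b)/3\rfloor-x_i^{\sigma b}$. Then $d^b$ is a $\sigma b$-step with $d_i^b\in\{\lfloor d_i/3\rfloor,\lceil d_i/3\rceil\}$, and
$$
\sum_bd^b_i=d_i,\qquad\sum_b|d_i^b|=|d_i|,\qquad\sum_bC^{\sigma b}_{p,q}(d^b)=C^\sigma_{p,q}(d).
$$

(ii) Let $d^b$ be an arbitrary $\sigma b$-step for each $b\in\{0,1,2\}$. Then $d^0+d^1+d^2$ is a $\sigma$-step. Its cost and its consumption are at most the respective sums for $d^0,d^1,d^2$.

*Proof.* For integers $t,t'$, the three numbers $\lfloor(t'+b)/3\rfloor-\lfloor(t+b)/3\rfloor$ sum to $t'-t$, and each is the floor or the ceiling of $(t'-t)/3$. No two of them have opposite signs, so their absolute values sum to $|t'-t|$.

We apply this to $(t,t')=(x_i^\sigma,x_i^\sigma+d_i)$ and to $(t,t')=(x_{i-1}^\sigma+d_{i-1},x_i^\sigma+d_i)$. This gives the identities in (i), and in particular the three costs are finite. The bounds $0\le x_i^{\sigma b}+d_i^b\le M^{\sigma b}$ follow from (1) and monotonicity.

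By (1) we have $\sum_bx^{\sigma b}=x^\sigma$ and $\sum_bM^{\sigma b}=M^\sigma$. Claim (ii) follows from these identities and the triangle inequality. ∎

Part (ii) imposes no compatibility condition on the three steps, so the children interact only through the end values and the capacity.

Repeated application of (i) to an $o$-step $d$ yields, for every class $\sigma$ of depth $j$, the $\sigma$-step
$$
d^\sigma_i=\varphi_\sigma(x_i+d_i)-\varphi_\sigma(x_i)\in\big\{\lfloor d_i/3^j\rfloor,\lceil d_i/3^j\rceil\big\}.\tag{2}
$$

There are $3^j$ classes of depth $j$, but only a few can be told apart on a small window.

**Lemma 6.** For a fixed depth $j$ and window $[p,q]$, the *local data* $(M^\sigma,x_p^\sigma,\dots,x_q^\sigma)$ take at most $\min\{3^j,m,q-p+3\}$ different values.

*Proof.* The map $a\mapsto\varphi_{(j,a)}(t)$ is constant if $3^j$ divides $t$. Otherwise it changes exactly once, at $a=(-t)\bmod3^j$. Consider the set
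$$\{(-t)\bmod3^j\mid t\in\{0,M,x_p,\dots,x_q\}\}.$$
It contains zero and has at most the claimed size. Every $a$ has the same local data as the largest element of this set that does not exceed $a$. ∎

We call the classes given by this set the *representatives* for the window. After sorting them, we can find the representative of any class by binary search.

## 4 Solution Algorithm

The algorithm treats classes of depth $j$ on windows of length about $\Delta/3^j$. By (2), the consumption of $d^\sigma$ on such a window is at most proportional to its length. Its entries are therefore bounded on average, and we can cut the window at a position where $d^\sigma$ is small.

### 4.1 Cut Systems and Table Construction

Let $J\ge0$ be minimal with $3^J\ge\Delta$, and put $w_j=3^{J-j}$ for $j\in[0,J]$. Then $\Delta/3^j\le w_j<3\Delta/3^j$. Let $j_0\ge0$ be minimal with $w_{j_0}\le n$.

For $j\in[j_0,J]$, the *$j$-blocks* are the nonempty sets $[kw_j,(k+1)w_j-1]\cap[0,n]$ with $k\in\mathbb Z$. A block is *inner* if it contains neither $0$ nor $n$. An inner $j$-block has exactly $w_j$ elements.

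**Definition 7.** A *cut system of density $\kappa$* is a chain
$$\{0,n\}\subset Q_{j_0}\subset\dots\subset Q_J=[0,n]$$
such that every $j$-block contains at least one and at most $\kappa$ elements of $Q_j$. A *$j$-window* is a window with both ends in $Q_j$. It is *short* if its ends lie in the same $j$-block or in adjacent $j$-blocks, in which case $q-p<2w_j$.

Besides a cut system, the algorithm receives positive integers $H$, $\beta$, and $R_{j_0},\dots,R_J$ with
$$
7w_j\le R_j\le\beta w_j,\qquad R_j\le3R_{j+1}\quad(j<J).\tag{3}
$$
Let $\sigma$ have depth $j\in[j_0,J]$, let $[p,q]$ be a $j$-window, and let $u,v\in[-H,H]$ and $r\in[0,R_j]$. We define the *entry* $U^\sigma_{p,q}(u,v,r)$ by the following rules.

**(R1)** If the window is short and $j=J$, then $q=p+1$. We put $U^\sigma_{p,q}=V^\sigma_{p,q}$, which is evaluated directly.

**(R2)** If the window is short and $j<J$, we split the levels:
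$$
U^\sigma_{p,q}(u,v,r)=\min\sum_{b=0}^2U^{\sigma b}_{p,q}(u_b,v_b,r_b).
$$
The minimum is over $u_b\in\{\lfloor u/3\rfloor,\lceil u/3\rceil\}$, $v_b\in\{\lfloor v/3\rfloor,\lceil v/3\rceil\}$, and $r_b\in[0,R_{j+1}]$ whose sums are $u$, $v$, and $r$.

**(R3)** If the window is not short, we split the domain. Let $B_1,\dots,B_k$ be the $j$-blocks strictly between the blocks of $p$ and $q$, from left to right. Then
$$
U^\sigma_{p,q}(u,v,r)=\min\sum_{t=0}^kU^\sigma_{s_t,s_{t+1}}(h_t,h_{t+1},r_t).
$$
Here $(s_0,h_0)=(p,u)$ and $(s_{k+1},h_{k+1})=(q,v)$. The minimum is over $s_t\in Q_j\cap B_t$ and $h_t\in[-H,H]$ for $t\in[k]$, and over nonnegative integers $r_0,\dots,r_k$ with sum $r$. All windows on the right are short.

A fourth rule is needed only if $j_0>0$, that is, for large radii. Let $I_j$ be the set of nonnegative integers $r$ with $|r-\Delta/3^j|\le n+1$.

**(R4)** If $\sigma$ has depth $j<j_0$ and $r\in I_j$, then
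$$
U^\sigma_{0,n}(0,0,r)=\min\Big\{\sum_{b=0}^2U^{\sigma b}_{0,n}(0,0,r_b)\ \Big|\ r_b\in I_{j+1},\ \sum_br_b=r\Big\}.
$$
This is well defined because $j_0>0$ implies $n+1\le3w_{j_0}$, and hence $I_{j_0}\subset[0,R_{j_0}]$.

By (1), the local data of a class determine those of its children. Classes of equal depth with equal local data therefore have equal tables, and it suffices to compute the tables of representatives.

> **Algorithm 1 (Table construction).**
>
> 1. For $j=J,\dots,j_0$, compute the tables of all short $j$-windows and their representatives by (R1) or (R2). Whenever (R2) refers to a $(j+1)$-window that is not short, evaluate it by (R3).
> 2. Compute the tables of $[0,n]$ for the representatives of depth $j_0$ by (R3), unless this window is short.
> 3. For $j=j_0-1,\dots,0$, apply (R4) to the representatives of depth $j$ for $[0,n]$.
> 4. Return the stored step of $U^o_{0,n}(0,0,\Delta)$, defined below. If this entry is infinite, return zero.

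We record a minimizer for every finite entry $e=U^\sigma_{p,q}(u,v,r)$. Following the minimizers unfolds $e$ into a tree whose leaves are entries of type (R1). For $p<i\le q$, consider the leaves with window $[i-1,i]$. Let $d_i(e)$ be the sum of their right end values, and let $\lambda_i(e)$ be the sum of the absolute values of their right end values. With $d_p(e)=u$, we call $d(e)$ the *stored step*. We call $\lambda(e)$ the *load* and extend it by zero to all other positions.

**Lemma 8.** The vector $d(e)$ is a $\sigma$-step with end values $u,v$ whose cost is at most the value of $e$. Moreover, $|d_i(e)|\le\lambda_i(e)$ for $p<i\le q$, and $\sum_i\lambda_i(e)\le r$. In particular, $U\ge V$, and Algorithm 1 returns a feasible point.

*Proof.* The claims hold for (R1). Rules (R2) and (R4) add three steps, so Lemma 5(ii) applies. Rule (R3) concatenates steps with matching end values. In every rule the loads add up, and so do the capacities. The claims follow by induction. ∎

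The next lemma reduces optimality to a condition at depth $j_0$.

**Lemma 9.** Let $d$ be a minimizer for $V^o_{0,n}(0,0,\Delta)$. Suppose that every class $\sigma$ of depth $j_0$ satisfies
$$
U^\sigma_{0,n}(0,0,r)\le C^\sigma_{0,n}(d^\sigma)\quad\text{whenever }\|d^\sigma\|_{0,n}\le r\le R_{j_0}.\tag{4}
$$
Then Algorithm 1 returns an optimal point.

*Proof.* If $j_0=0$, then $\Delta\le R_0$, and we combine (4) with Lemma 8. Otherwise put
$$r^\sigma=\|d^\sigma\|_{0,n}+\varphi_\sigma(\Delta-\|d\|_{0,n}).$$
Then $r^o=\Delta$, and $r^\sigma=\sum_br^{\sigma b}$ by (1) and Lemma 5(i). At depth $j$, the number $r^\sigma$ is a sum of $n+1$ roundings of nonnegative numbers whose total is $\Delta/3^j$. Thus $r^\sigma\in I_j$.

Starting from (4), rule (R4) and Lemma 5(i) give $U^\sigma_{0,n}(0,0,r^\sigma)\le C^\sigma_{0,n}(d^\sigma)$ at the depths $j_0,j_0-1,\dots,0$. We conclude by applying Lemma 8 at the root. ∎

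### 4.2 Run Time Estimate

We abbreviate $K=\kappa^4H^3\beta^2$ and $\mathcal T_0=\min\{\mathcal T,\Gamma^{1+\tau}\log(\Gamma m)\}$.

**Proposition 10.** Algorithm 1 runs in time $O(K\mathcal T_0)$. Afterwards, each of the following can be computed in time $O(K\mathcal T_0)$:

(a) the vector $\sum_e\omega_e\lambda(e)$ for given integer weights $\omega_e$ on the finite entries;

(b) the numbers $\sum_{i\in S}\lambda_i(e)$ for a given set $S$ of positions and all finite entries $e$.

*Proof.* Put $\nu_j=\min\{\Delta/w_j,m,w_j\}$. We first show that the work at depth $j$ is
$$
O(Knw_j^{\tau-1}\nu_j).\tag{5}
$$

We evaluate (R3) from left to right. For every $u$, $s_t$, and $h_t$ we keep an array indexed by the capacity and truncated at $R_j$. Advancing by one block takes $O(\kappa^2H^3)$ convolutions of length $O(\beta w_j)$.

In Step 1 there are $O(\kappa^2n/w_j)$ short $j$-windows, each with $O(\nu_j)$ representatives by Lemma 6. For $j<J$, such a window meets at most six $(j+1)$-blocks. The tables of the three children thus require $O(\kappa^2H^3)$ convolutions, and (R2) requires $O(H^2)$ more. Each takes time $O((\beta w_j)^\tau)$. For $j=J$, rule (R1) takes constant time per entry. This gives (5).

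In Step 2 there are $O(n/w_{j_0})$ blocks. There are $O(\nu_{j_0})$ representatives, because either $j_0=0$ or $n<3w_{j_0}$. This again gives (5).

In Step 3 we have $n<w_j$. There are $O(\min\{\nu_j,n\})$ representatives, and each needs two convolutions of length $O(n)$. This work is also bounded by (5). Sorting and finding representatives is dominated by the convolutions because $\tau>1$, and nothing needs to be sorted at depth zero.

To sum (5), note that $\min\{\Delta/w_j,w_j\}\le\sqrt\Delta$, so $\nu_j\le\min\{\Delta/w_j,\mu\}$. Hence
$$
\sum_{j=0}^Jw_j^{\tau-1}\nu_j\le\mu\sum_{w_j\le\Delta/\mu}w_j^{\tau-1}+\Delta\sum_{\Delta/\mu<w_j<3\Delta}w_j^{\tau-2}.
$$
For $\tau<2$, both sums are geometric and both terms are $O(\Delta^{\tau-1}\mu^{2-\tau})$. For $\tau=2$, the terms are $O(\Delta)$ and $O(\Delta\log(2\mu))$. The total work is therefore $O(K\mathcal T)$.

The estimates above also bound the work at each depth by $O(Kn^{1+\tau})$. There are $O(\log(\Gamma m))$ depths because $\Delta\le\Gamma M$. This proves the bound $O(K\mathcal T_0)$ for the tables.

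The recorded minimizers, including those of the intermediate arrays, form an acyclic graph of bounded out-degree and size $O(K\mathcal T_0)$. For (a), we push the weights along its arcs in topological order. Each entry of type (R1) then carries its weighted number of occurrences as a leaf, and we sum the contributions position by position. The same pass with weight one on the root entry gives the stored step in Step 4. For (b), we initialize the entries of type (R1) and add values in reverse topological order. ∎

### 4.3 Random Cuts

Choose $s$ uniformly at random from $[0,w_{j_0}-1]$ and put
$$
Q_j=\{0,n\}\cup\big((s+w_j\mathbb Z)\cap[0,n]\big),\qquad H=2,\qquad\beta=7,\qquad R_j=7w_j.
$$
This is a cut system of density three, (3) holds, and $K$ is a constant.

**Proposition 11.** With these parameters, Algorithm 1 returns an optimal point with probability at least $1/2$.

*Proof.* Fix a minimizer $d$ for $V^o_{0,n}(0,0,\Delta)$. Call a position $i$ *bad* if $i\in Q_j$ and $|d_i|>2\cdot3^j$ for some $j\in[j_0,J]$. Only positions with $|d_i|>2\cdot3^{j_0}$ can be bad, which excludes $0$ and $n$.

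For such a position, let $j\le J$ be maximal with $|d_i|>2\cdot3^j$. Since the cut sets are nested, $i$ is bad exactly if $i\in Q_j$. This has probability
$$
\frac1{w_j}=\frac{3^j}{3^J}\le\frac{|d_i|}{2\Delta}.
$$
Summing over $i$ shows that there is no bad position with probability at least $1/2$. We assume this from now on. By (2), $|d_i^\sigma|\le2$ for all classes $\sigma$ of depth $j\in[j_0,J]$ and all $i\in Q_j$.

We claim that every $j$-window and every class $\sigma$ of depth $j$ satisfy
$$
U^\sigma_{p,q}(d_p^\sigma,d_q^\sigma,r)\le C^\sigma_{p,q}(d^\sigma)\quad\text{whenever }\|d^\sigma\|_{p,q}\le r\le R_j.
$$
We use induction over decreasing $j$ and treat short windows first. The claim is immediate for (R1).

For (R2), equation (2) gives
$$
\|d^{\sigma b}\|_{p,q}\le\Delta/3^{j+1}+(q-p)\le w_{j+1}+2w_j=R_{j+1}.
$$
The three consumptions sum to at most $r$, and $r\le3R_{j+1}$. We can therefore raise them to integers $r_b\le R_{j+1}$ with sum $r$. The induction hypothesis and Lemma 5(i) give the claim.

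For (R3), choose any $s_t\in Q_j\cap B_t$ and put $h_t=d^\sigma_{s_t}$. We give each piece its consumption as capacity and add the unused capacity to the first piece. The claim then follows from the claim for short windows.

In particular, (4) holds, and Lemma 9 applies. ∎

## 5 Deterministic Cuts from a Preprocessing Stage

A cut that is fixed in advance may hit a position where the optimal step is large. We avoid this by choosing cuts from fine to coarse scales. The finer tables supply a small family of steps that can replace all others, and we look for positions where these steps are small.

Throughout this section we use
$$
L=J-j_0+1,\qquad\beta=6L+1,\qquad H=24\beta,\qquad R_j=\big(7+6(j-j_0)\big)w_j.
$$
Then $L=O(\log(2\min\{\Gamma,\Delta\}))$, condition (3) holds, and
$$
R_{j+1}=R_j/3+2w_j.\tag{6}
$$

### 5.1 Good Sets

**Definition 12.** Let $B$ be an inner $j$-block and $\bar B=[\min B-1,\max B+1]$. A nonempty set $P\subset B$ is *good for $B$* if the following holds. For every class $\sigma$ of depth $j$ and every $\sigma$-step $d$ on $\bar B$ with $\sum_{i\in B}|d_i|\le R_j$, there is a $\sigma$-step $d'$ on $\bar B$ such that

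- $d'$ agrees with $d$ outside $B$,
- neither the cost nor the consumption of $d'$ exceeds that of $d$, and
- $|d'_s|\le H$ for some $s\in P$.

A cost term that involves a position in $B$ involves only positions in $\bar B$. The replacement can therefore be carried out within any window that contains $\bar B$.

**Lemma 13.** Let $j_1\in[j_0,J]$. Suppose that, for every $j\ge j_1$, the set $Q_j$ contains a good set for every inner $j$-block. Then $U=V$ for all entries of depth at least $j_1$.

*Proof.* By Lemma 8 it suffices to show $U\le V$. We again use induction over decreasing $j$ and treat short windows first. There is nothing to show for (R1). Let $d$ attain a finite value $V^\sigma_{p,q}(u,v,r)$.

For (R2), split $d$ by Lemma 5(i). By (6), each part has consumption at most $R_j/3+(q-p)\le R_{j+1}$. Raise the three consumptions to integers $r_b\le R_{j+1}$ with sum $r$ and apply the induction hypothesis.

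For (R3), the blocks $B_1,\dots,B_k$ are inner and satisfy $\bar B_t\subset[p,q]$. Apply Definition 12 to them one after another. Each replacement changes only its own block and increases neither cost nor consumption. We obtain a minimizer whose absolute value is at most $H$ at some $s_t\in Q_j\cap B_t$ for every $t$. Splitting it at these positions and using the claim for short windows gives $U\le V$. ∎

The rules at depths $j\ge j_1$ use only $Q_{j_1},\dots,Q_J$. Lemma 13 thus applies before the coarser cut sets have been chosen.

### 5.2 Construction of Good Sets

**Proposition 14.** Good sets $P(B)$ of size $O(L)$ for all inner blocks of all depths $j\in[j_0,J]$ can be computed deterministically in time $O(L^{15}\mathcal T_0)$.

*Proof.* At depth $J$ we take $P(B)=B$. This singleton is good because $R_J=\beta\le H$. Now let $j<J$, and suppose that good sets of size $O(L)$ are known for all larger depths.

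*Tables.* For $j'>j$, let $Q_{j'}$ consist of $0$, $n$, and the elements of all computed good sets of depths $j+1,\dots,j'$. These sets are nested. Their density is $O(L^2)$, because a block meets only one block of each smaller depth. We run Step 1 of Algorithm 1 for the depths $J,\dots,j+1$.

Every inner $j$-block $B$ consists of three inner $(j+1)$-blocks $B^-,B^\circ,B^+$, from left to right. For all $p\in P(B^-)$ and $q\in P(B^+)$, we use (R3) to compute the tables of $[p,q]$ for its representatives of depth $j+1$. These are $O(\kappa^2n/w_j)$ additional windows, each of which meets three $(j+1)$-blocks. The estimates of Proposition 10 therefore continue to hold with these tables included.

Let $E_B$ be the set of finite entries of the additional tables for $B$, where entries with different indices are regarded as different. By Lemma 13 these entries are exact. The set $E_B$ is nonempty because zero is a step. Lemma 6 and $w_j\le3^{L-1}$ give
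$$
|E_B|\le w_j^2(w_j+3)(2H+1)^2(R_{j+1}+1)=2^{O(L)}.
$$
Moreover, Lemma 8 gives
$$
\sum_{s\in B^\circ}\lambda_s(e)\le R_{j+1}\le\beta|B^\circ|\qquad\text{for all }e\in E_B.\tag{7}
$$

*Selection of positions.* Call $e$ *high* at $s$ if $\lambda_s(e)>8\beta$. We start with weights $\omega_e=1$ on $E_B$ and perform
$$Z=8\big\lceil\log\max_{B'}|E_{B'}|\big\rceil+1=O(L)$$
rounds, where the maximum is over the inner $j$-blocks. In each round we select a position $s\in B^\circ$ that minimizes $\sum_{e\in E_B}\omega_e\lambda_s(e)$. We then double the weights of the entries that are high at $s$. Let $P(B)$ be the set of selected positions.

By (7), the minimum is at most $\beta\sum_e\omega_e$. The high entries thus carry at most one eighth of the total weight, and the total weight grows by a factor of at most $9/8$ per round. If $e$ is high in $z$ rounds, then $2^z\le|E_B|(9/8)^Z$. Since $\log(9/8)<1/5$, we obtain
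$$
z\le\log|E_B|+\frac Z5<\frac Z8+\frac Z5<\frac Z3.
$$
Consequently, for any three entries of $E_B$, there is a position in $P(B)$ at which none of them is high.

*The set $P(B)$ is good.* Let $\sigma$ and $d$ be as in Definition 12, and split $d$ into $d^0,d^1,d^2$ by Lemma 5(i). By (6),
$$\sum_{i\in B}|d_i^b|\le R_j/3+w_j\le R_{j+1}.$$
Since $P(B^-)$ and $P(B^+)$ are good, we can modify $d^b$ on $B^-$ and $B^+$ so that its absolute value is at most $H$ at some $p_b\in P(B^-)$ and some $q_b\in P(B^+)$. This increases neither cost nor consumption. For the modified step, consider the entry
$$
e_b=U^{\sigma b}_{p_b,q_b}\big(d^b_{p_b},d^b_{q_b},\|d^b\|_{p_b,q_b}\big).
$$
It is exact, so its value is at most $C^{\sigma b}_{p_b,q_b}(d^b)$. In particular, after passing to the representative of $\sigma b$, it belongs to $E_B$. Replace $d^b$ on $[p_b,q_b]$ by the stored step $d(e_b)$. By Lemma 8 this preserves the end values, and it again increases neither cost nor consumption.

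Let $d'$ be the sum of the three resulting steps. It agrees with $d$ outside $B$. By both parts of Lemma 5, it is a $\sigma$-step whose cost and consumption are at most those of $d$. Choose $s\in P(B)$ at which none of $e_0,e_1,e_2$ is high. Since $p_b<s<q_b$ for every $b$,
$$|d_s'|\le\sum_b\lambda_s(e_b)\le24\beta=H.$$

*Run time.* The loads of the entries in $E_B$ vanish outside $B$. One round can therefore be executed for all inner $j$-blocks at once, with one application each of Proposition 10(a) and (b). The weights have $O(L)$ bits. From $\kappa=O(L^2)$ and $H,\beta=O(L)$ we get $K=O(L^{13})$. There are $O(L)$ rounds at each of at most $L$ depths, which gives $O(L^{15}\mathcal T_0)$. ∎

*Proof of Theorem 4.* Propositions 10 and 11 prove (ii).

For (i), compute the good sets of Proposition 14. Let $Q_j$ consist of $0$, $n$, and the elements of all these sets of depths $j_0,\dots,j$. This is a cut system of density $O(L^2)$. Lemma 13 implies (4), so Algorithm 1 returns an optimal point by Lemma 9. The total run time is $O(L^{15}\mathcal T_0)$.

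Both run times were estimated in terms of $\mathcal T_0$, which proves (iii). ∎

## 6 General Control Values and Lower Bounds

### 6.1 Arbitrary Sets $\Xi$

Lemma 5 needs equidistant values. For a fixed set $\Xi$, however, splitting the domain is enough.

**Proposition 15.** Let Assumption 1 hold, let $\tau$ be admissible, and put $D=\xi_m-\xi_1$. A solution of (TR-IP), together with the optimal values for all radii up to $\Delta$, can be computed deterministically in time $O(m^3D\,\Gamma\Delta^{\tau-1})$. Radii above $D\Gamma$ are identified with $D\Gamma$. For fixed $\Xi$ and a uniform grid, the run time is $O(N^\tau)$.

*Proof.* We may assume $\Delta\le D\Gamma$. Subdivide the intervals as in §3.1, without rescaling, and give the two added positions the value $\xi_1$. Define $V_{p,q}$ like $V^o_{p,q}$, with the constraint $x_i+d_i\in\Xi$. There are $m$ possible values at each end of a window, and only capacities up to $\min\{\Delta,D(q-p)\}$ matter. For $p<s<q$ we have
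$$
V_{p,q}(u,v,\cdot)=\min_{h:\ x_s+h\in\Xi}\ V_{p,s}(u,h,\cdot)\oplus V_{s,q}(h,v,\cdot).
$$
Recursive bisection of $[0,n]$ therefore takes time
$$O\Big(m^3\sum_w\frac nw\min\{\Delta,Dw\}^\tau\Big),$$
where $w$ runs over powers of two. The summands decrease geometrically on both sides of $w=\Delta/D$, so the sum is $O(nD\Delta^{\tau-1})$. Following the minimizers yields a solution. ∎

### 6.2 Reduction from $(\min,+)$-Convolution

**Proposition 16.** Let $g\in\{2,3\}$ and let $f_1,\dots,f_g$ be real arrays indexed by $[0,k]$. In time $O(k)$ one can construct data for (TR-IP) with $\Xi=\{0,1\}$, a uniform grid, and $N=g(k+2)$, together with numbers $C_0$ and $S$, that have the following property. For every $r\in[0,gk]$, the optimal value for the radius $g+r$ is
$$C_0-Sr+(f_1\oplus\dots\oplus f_g)(r).$$

*Proof.* Constants can be absorbed into $C_0$, so we assume $f_t(0)=0$. Choose $A>\max_{t,i}|f_t(i)|$ and put $S=2gA$ and $x=0$. The vector $c$ consists of $g$ consecutive groups, the $t$-th of which is
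$$
\big(-Y,\ f_t(1)-f_t(0)-S,\ \dots,\ f_t(k)-f_t(k-1)-S,\ Y\big).
$$
Here $Y=\alpha N$, and $\alpha$ is chosen larger than the sum of the absolute values of all $gk$ middle coefficients.

Call $d\in\{0,1\}^N$ *regular* if each group $t$ consists of $1+i_t$ ones followed by zeros, where $i_t\in[0,k]$. Such a point has consumption $g+\sum_ti_t$ and cost
$$
C_0+\sum_t\big(f_t(i_t)-Si_t\big),\qquad C_0=-gY+(2g-1)\alpha.
$$
In particular, the cost $C_0$ is attained by a feasible point.

The middle coefficients contribute less than $\alpha$ in absolute value to the cost of any point. A point with a zero at the start of a group or a one at the end of a group therefore costs more than $-gY+Y-\alpha\ge C_0$. Every other irregular point has at least $2g$ jumps and also costs more than $C_0$. Hence all optimal points are regular.

Finally, the values of $\sum_tf_t(i_t)$ for two regular points differ by less than $S$. Every optimal point thus satisfies $\sum_ti_t=r$, and the claim follows. ∎

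For $g=2$, the proposition shows that computing the optimal values for all radii is at least as hard as computing the values of a convolution, even for binary controls. Improving the exponent of $N$ in Proposition 15 thus requires a faster convolution algorithm.

For $g=3$, $r=k$, and $f_3(i)=-f(k-i)$, a single instance decides whether $f_1(i)+f_2(i')\ge f(i+i')$ for all $i+i'\le k$. For polynomially bounded integer data, an exponent below two for this decision problem implies one for convolution, see Cygan et al. (2019). Any algorithm for (TR-IP) with an exponent below two in $N$ therefore yields a subquadratic convolution algorithm.

**Remark 17.** The parameters $\Gamma$ and $D$ are unlikely to be removable. Abboud et al. (2022) show that, under the Strong Exponential Time Hypothesis, Subset Sum with $k$ numbers and target $t$ cannot be solved in time $t^{1-\varepsilon}2^{o(k)}$ for any $\varepsilon>0$. Severitt and Manns (2023) give two reductions from Knapsack, one with $\Xi=\{0,1\}$ and one with a uniform grid. Both have $N,m=O(k)$ and $\Delta=t$. Under this hypothesis, a run time of $(Nm)^{O(1)}\Delta^{1-\varepsilon}$ is thus impossible if either the grid or the set $\Xi$ is unrestricted.

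## 7 Conclusion

For equidistant control values on a uniform grid, we have lowered the run time for (TR-IP) from $O(N\Delta m^2)$ to at most $N\Delta^{0.9985}$ times a polylogarithmic factor, independently of $m$. Splitting the levels into residue classes keeps the number of states at each cut small, and splitting the domain keeps the number of distinguishable classes small.

Our results are worst-case bounds, and we have not carried out computational experiments. The convolution algorithm behind the fractional exponents has enormous constants. The natural candidate for an implementation is the randomized variant with $\tau=2$, which uses five states per cut and takes $O(N\Delta\log m)$ operations. It remains open whether the factor $\mu^{2-\tau}$ in Theorem 4 can be removed.

## References

Abboud, A., Bringmann, K., Hermelin, D., and Shabtay, D. (2022). SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Transactions on Algorithms*, 18(1).

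Alman, J. and Vassilevska Williams, V. (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Axiotis, K. and Tzamos, C. (2019). Capacitated dynamic programming: Faster knapsack and graph algorithms. In *Proceedings of ICALP*.

Baraldi, R., Manns, P., Mösezahl, L., and Severitt, M. (2026). Randomization and performance improvement for integer optimal control with total variation regularization. arXiv:2608.10624.

Bremner, D., Chan, T. M., Demaine, E. D., Erickson, J., Hurtado, F., Iacono, J., Langerman, S., Pătraşcu, M., and Taslakian, P. (2014). Necklaces, convolutions, and X+Y. *Algorithmica*, 69(2).

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2).

Cygan, M., Mucha, M., Węgrzycki, K., and Włodarczyk, M. (2019). On problems equivalent to (min,+)-convolution. *ACM Transactions on Algorithms*, 15(1).

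Darbon, J. and Sigelle, M. (2006). Image restoration with discrete constrained total variation. Part I: Fast and exact optimization. *Journal of Mathematical Imaging and Vision*, 26(3).

Essayag, I. B. and Zabokritskiy, A. L. (2026). Faster deterministic all-pairs shortest paths with real edge weights. arXiv:2611.17215.

Felzenszwalb, P. F. and Huttenlocher, D. P. (2012). Distance transforms of sampled functions. *Theory of Computing*, 8.

Hochbaum, D. S. (2001). An efficient algorithm for image segmentation, Markov random fields and related problems. *Journal of the ACM*, 48(4).

Hochbaum, D. S. and Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1).

Jansen, K. and Rohwedder, L. (2019). On integer programming and convolution. In *Proceedings of ITCS*.

Leyffer, S. and Manns, P. (2022). Sequential linear integer programming for integer optimal control with total variation regularization. *ESAIM: Control, Optimisation and Calculus of Variations*, 28:66.

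Manns, P. and Severitt, M. (2024). On discrete subproblems in integer optimal control with total variation regularization in two dimensions. arXiv:2403.09213.

Marko, J. and Wachsmuth, G. (2023). Integer optimal control problems with total variation regularization: Optimality conditions and fast solution of subproblems. *ESAIM: Control, Optimisation and Calculus of Variations*, 29:81.

Marko, J. and Wachsmuth, G. (2025). Vector-valued integer optimal control with TV regularization: Optimality conditions and algorithmic treatment. *ESAIM: Control, Optimisation and Calculus of Variations*, 31:51.

Severitt, M. and Manns, P. (2023). Efficient solution of discrete subproblems arising in integer optimal control with total variation regularization. *INFORMS Journal on Computing*, 35(4):869–885. arXiv:2206.01642.

Yang, D. (2025). A specialized simplex algorithm for budget-constrained total variation-regularized problems. arXiv:2507.13493.

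Yang, D., Leyffer, S., and Bakenhus, M. (2025). Augmentation algorithms for integer programs with total variation-like regularization. arXiv:2508.05822.

Zwick, U. (2002). All pairs shortest paths using bridging sets and rectangular matrix multiplication. *Journal of the ACM*, 49(3).
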